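\documentclass[a4paper,onecolumn,11pt]{quantumarticle}
\pdfoutput=1
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,citecolor=teal,linkcolor=teal]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\def\h{\mathcal{H}}
\def\K{\mathcal{K}}
\def\id{\mathbb{I}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\Ex{\mathbb{E}}
\def\sL{\mathsf{L}}
\def\sR{\mathsf{R}}
\def\sM{\mathsf{M}}
\def\sS{\mathsf{S}}
\def\bl{{\boldsymbol\lambda}}
\def\bX{\mathbf{X}}

\begin{document}

\title{Free entropy as the quantum minimum description rate in high dimension}
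\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to leading order as $d\to\infty$, the memory needed to store $\lceil cd^2\rceil$ copies of a $d$-dimensional state with known spectrum and unknown eigenbasis. We assume that the eigenvalues are $O(1/d)$ and that their rescaled distribution has a limit with at least two positive points in its support. At every fixed error between zero and one, the cost per $d^2$ is half the free entropy of an explicit limit shape, plus a universal constant. We then consider several such states whose mixed moments are known up to a tolerance that is removed after $d\to\infty$. The rate saved by compressing them jointly converges, as $c\to\infty$, to their microstates free mutual information. For states, this gives Voiculescu's multivariate free entropy the operational role anticipated by Hayden, Maloney, Wang and Yang. The converse rests on a high-dimensional form of Koashi--Imoto incompressibility: at a cost $o(d^2)$, any code that works on a small neighborhood of a family can be replaced by a subspace projection.
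\end{abstract}

\section{Introduction}\label{sec:intro}

The von Neumann entropy is the rate of a coding theorem~\cite{schumacher}. Hayden, Maloney, Wang and Yang (HMWY) proposed a similar meaning for Voiculescu's free entropy~\cite{voiculescu}. They computed the least memory from which $n$ copies of a state with unknown eigenbasis can be recovered, called its \emph{quantum minimum description length} (QMDL), and found a discrete logarithmic energy in its constant term~\cite{hmwy,letter}. Their theorem concerns one matrix of fixed size. Free entropy itself is defined for tuples of matrices of diverging size. HMWY expect the multivariate entropy to govern the joint description of several operators, and they ask whether free mutual information has an operational meaning~\cite{letter}. We answer both questions for density matrices with the spectra specified below. We work at $n\asymp d^2$, where there are a bounded number of copies per unknown parameter.

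Fix $c>0$ and put $n=\lceil cd^2\rceil$. Consider a sequence of states $\rho=\operatorname{diag}(x_1,\ldots,x_d)/d$ with $x_1\ge\cdots\ge x_d\ge0$. We call it \emph{admissible with profile $\nu$} if
\begin{enumerate}
\item $x_1\le\kappa$ for a constant $\kappa$, and $d^{-1}\sum_i\delta_{x_i}\to\nu$ weakly;
\item the support of $\nu$ contains at least two strictly positive points.
\end{enumerate}
Repeated and zero eigenvalues are allowed. The second condition excludes exactly the profiles of normalized projections.

Fix $m$ admissible sequences $\rho_1,\ldots,\rho_m$. For $g\in G:=\mathrm U(d)^m$, the source is
$\varrho_g:=\bigotimes_{k=1}^m(g_k\rho_kg_k^\dagger)^{\otimes n}$.
A code consists of a channel $\E$ into a memory $M$ and a channel $\D$ back, both independent of $g$. Classical registers count as part of $M$. The code has error at most $\delta$ on $\Gamma\subset G$ if
\begin{equation}\label{eq:error}
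\sup_{g\in\Gamma}\tfrac12\|\D\circ\E(\varrho_g)-\varrho_g\|_1\le\delta .
\end{equation}
Let $\sM_\delta(\Gamma)$ be the least $\log\dim M$ of such a code, with $\sM_\delta(\emptyset):=-\infty$. Logarithms are natural. The task of~\cite{hmwy} is the case $m=1$, $\Gamma=\mathrm U(d)$.

For a compactly supported probability measure $\mu$, write
\[
\Sigma(\mu):=\iint\log|s-t|\,\mu(\dd s)\mu(\dd t),\qquad
\mathcal G_\mu(z):=\int\frac{\mu(\dd t)}{z-t},\qquad
\psi_\mu(u):=\int\frac{\mu(\dd t)}{1-ut}.
\]
A self-adjoint variable with distribution $\mu$ has free entropy $\chi=\Sigma(\mu)+\frac34+\frac12\log2\pi$~\cite{voiculescu}. Let $\mu_{c,\nu}$ be the compactly supported probability measure determined by
\begin{equation}\label{eq:shape}
\mathcal G_{\mu_{c,\nu}}\bigl(w^{-1}+\psi_\nu(cw)\bigr)=\log\bigl(1+w\,\psi_\nu(cw)\bigr)
\qquad\text{for small }w>0 .
\end{equation}
It is the limiting distribution of the shifted row lengths of the measured Young diagram. Its existence is part of Lemma~\ref{lem:typical}.

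\begin{thm}[Optimal memory rate]\label{thm:single}
Let $\rho$ be admissible with profile $\nu$, and let $n=\lceil cd^2\rceil$. For every $\delta\in(0,1)$,
\begin{equation}\label{eq:rate}
\lim_{d\to\infty}\frac{\sM_\delta(\mathrm U(d))}{d^2}=R(c,\nu):=\frac12\Sigma(\mu_{c,\nu})+\frac34 .
\end{equation}
The same limit holds if the supremum in~\eqref{eq:error} is replaced by the Haar average.
\end{thm}

Thus the error can tend to zero above this rate and must tend to one below it. The rate cannot be obtained by inserting $n=cd^2$ into the fixed-dimension formula, nor from the Holevo bound; see Section~\ref{sec:typical}.

For several states, let $\bX=(X_1,\ldots,X_m)$ be bounded positive elements of a von Neumann algebra with tracial state $\varphi$. Suppose that the distribution $\nu_k$ of $X_k$ is the profile of $\rho_k$. Let $\Gamma_d(\ell,\epsilon)$ be the set of $g\in G$ such that
\[
\Bigl|\tfrac1d\Tr p\bigl(d\,g_1\rho_1g_1^\dagger,\ldots,d\,g_m\rho_mg_m^\dagger\bigr)-\varphi\bigl(p(\bX)\bigr)\Bigr|<\epsilon
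\]
for every noncommutative monomial $p$ of degree at most $\ell$. The joint rate and the saving over separate compression are
\begin{equation}\label{eq:joint}
R(c;\bX):=\inf_{\ell,\epsilon}\,\limsup_{d\to\infty}\frac{\sM_\delta(\Gamma_d(\ell,\epsilon))}{d^2},
\qquad
\mathcal I(c):=\sum_{k=1}^mR(c,\nu_k)-R(c;\bX).
\end{equation}
The fixed sequences $\rho_k$ are suppressed in this notation. We compare $\mathcal I(c)$ with the orbital free entropy $\chi_{\rm orb}$~\cite{hmu}, recalled in Section~\ref{sec:free}. Its negative is the microstates free mutual information, and equals $\sum_k\chi(X_k)-\chi(\bX)$ when each $\chi(X_k)$ is finite.

\begin{thm}[Joint compression]\label{thm:joint}
Let $\rho_1,\ldots,\rho_m$ be admissible, with profiles equal to the distributions of $X_1,\ldots,X_m$. Then $R(c;\bX)$ does not depend on $\delta\in(0,1)$, and
\begin{equation}\label{eq:saving}
0\le\mathcal I(c)\le-\chi_{\rm orb}(\bX)\quad(c>0),\qquad
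\lim_{c\to\infty}\mathcal I(c)=-\chi_{\rm orb}(\bX)\in[0,\infty].
\end{equation}
In particular, separate compression is rate-optimal for all $c$ if and only if $X_1,\ldots,X_m$ are freely independent. If $\chi(\bX)>-\infty$, then as $c\to\infty$,
\begin{equation}\label{eq:expansion}
R(c;\bX)=\frac m2\log c+\chi(X_1,\ldots,X_m)-\frac12\sum_{k=1}^m\chi(X_k)
+m\Bigl(\frac38-\frac14\log2\pi\Bigr)+o(1).
\end{equation}
\end{thm}

The entropy terms in~\eqref{eq:expansion} add up to $\frac12\chi(\bX)+\frac12\chi_{\rm orb}(\bX)$. The factor one half found for one state therefore carries over to the joint entropy exactly for free tuples.

Both theorems concern the order $d^2$ and fixed $c$; the limit $c\to\infty$ is always taken last. At finite $c$ we identify the joint rate with a subspace dimension, but do not evaluate it in closed form. Some restriction on the profile is necessary, since the maximally mixed state needs no memory. We leave other normalized projections open, as well as the programming of unitaries and observables discussed in~\cite{letter}.

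The achieving codes discard the permutation registers and project onto a subspace. The main work is to show that no channel does better. Given any code, we keep the eigenvectors of $\D(\id_M)$ with eigenvalue above $e^{-\zeta d^2}$, for a small $\zeta>0$. They span a space of dimension at most $e^{\zeta d^2}\dim M$. The rest of the code is a map whose outputs all have exponentially small eigenvalues. Proposition~\ref{prop:noisy} shows that such a map cannot preserve the source, even near a single eigenbasis. Because this statement is local, it applies to microstate sets, which are not orbits of $G$.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:typical} describes the typical Schur blocks. Sections~\ref{sec:direct} and~\ref{sec:converse} prove the coding theorem and Theorem~\ref{thm:single}. Section~\ref{sec:free} proves Theorem~\ref{thm:joint}. The local estimate is proved in Section~\ref{sec:fidelity}.

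\section{Background}\label{sec:background}
\subsection{Related work}

Compression of identical copies was studied for pure qubits in~\cite{plesch} and for mixed states in~\cite{yce,ych,ybch}. At fixed dimension, each unknown parameter costs $\frac12\log n$. Yang obtained the optimal scaling for states of shallow circuits in growing dimension~\cite{shallow}.

The closest earlier result is that of HMWY~\cite{hmwy}, who found the additive constant for a fixed spectrum with distinct positive eigenvalues. Their letter recovers single-variable free entropy as a limit of a geometric volume~\cite{letter}, while the coding theorem keeps $d$ fixed. We borrow from their converse the inequality $\D\circ\E(\omega)\le\D(\id_M)$ and the use of Verma bounds on weight multiplicities. Their argument requires an error smaller than a spectral gap, and their bound on this gap is $e^{-\Omega(d^2)}$ in our regime.

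Koashi and Imoto determined the blind compression rate for independent draws from a fixed ensemble~\cite{ki}, and Kuroiwa recently proved an exponential strong converse in that setting~\cite{kuroiwa}. Those results do not apply here, since all copies share one unknown parameter and the dimension grows.

The limit shape is an instance of Biane's concentration theory~\cite{biane}; see~\cite{bg} for the passage from transition measures to row distributions. We derive the form we need from the results of Ivanov and Olshanski~\cite{io}. Universal subspace codes go back to~\cite{jhhh}. Lemma~\ref{lem:blow} is a permutation-invariant version of the quantum blowing-up lemma of Osborne and Winter~\cite{ow}, proved by the polynomial method as in~\cite{eh,bt}. The measurement in Section~\ref{sec:direct} is a known-spectrum version of that of Haah et al.~\cite{haah}. The small random rotations in Section~\ref{sec:fidelity} are suggested by local asymptotic normality~\cite{kg}, although we use no theorem of that theory.

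\subsection{Schur registers and fidelity}

Schur--Weyl duality gives $\rho^{\otimes n}\simeq\bigoplus_\lambda q_\lambda\,\rho_\lambda\otimes\id_{\mathcal M_\lambda}/\dim\mathcal M_\lambda$. Here $\lambda\vdash n$ has at most $d$ rows, $\mathcal M_\lambda$ is an $S_n$ irrep, and $q_\lambda=s_\lambda(x/d)\dim\mathcal M_\lambda$. The state $\rho_\lambda\propto\pi_\lambda(\rho)$ acts on the polynomial $\mathrm{GL}(d,\mathbb C)$ irrep $\h_\lambda$, of dimension $d_\lambda$.

For $m$ factors we use a tuple $\bl$ of partitions and take products. There are $e^{O(d)}$ labels, because $n$ has $e^{O(\sqrt n)}$ partitions. Set
\[
\K:=\bigoplus_\bl\h_\bl,\qquad \pi:=\bigoplus_\bl\pi_\bl,\qquad
\sigma:=\bigoplus_\bl q_\bl\rho_\bl,\qquad
\sigma_g:=\pi(g)\sigma\pi(g)^\dagger=\bigoplus_\bl q_\bl\rho_{\bl,g}.
\]
Discarding or regenerating the registers $\mathcal M_\bl$ converts $\varrho_g$ and $\sigma_g$ into each other. The two families thus have the same memory cost, and from now on codes act on $\K$.

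For $\Gamma\subset G$, define the \emph{subspace cost}
\[
\sS(\Gamma):=\min\bigl\{\log\rank Q:\ Q\text{ a projector on }\K,\ \Tr Q\sigma_g\ge\tfrac12\text{ for all }g\in\Gamma\bigr\}.
\]
Write $|\Gamma|$ for normalized Haar measure. Let $\Gamma^\eta$ be the open $\eta$-neighborhood of $\Gamma$ in the left-invariant pseudometric
\[
\dist(g,g'):=\max_k\tfrac12\|g_k\rho_kg_k^\dagger-g'_k\rho_kg_k'^\dagger\|_1 .
\]

For positive operators, the fidelity is $F(\alpha,\omega):=\|\omega^{1/2}\alpha^{1/2}\|_1$. It is symmetric and equals $\|\omega^{1/2}Y\|_1$ whenever $YY^\dagger=\alpha$, so it is subadditive in each argument. H\"older's inequality gives Alberti's bound~\cite{alberti}: for invertible $Y$,
\begin{equation}\label{eq:alberti}
F(\alpha,\omega)\le\|Y\alpha^{1/2}\|_2\,\|(Y^\dagger)^{-1}\omega^{1/2}\|_2 .
\end{equation}
For states we also use $\Tr\alpha\omega\le F^2$ and $1-F\le\frac12\|\alpha-\omega\|_1\le\sqrt{1-F^2}$.

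\section{Typical Schur blocks}\label{sec:typical}

\begin{lem}[Typical dimension]\label{lem:typical}
Let $\rho$ be admissible with profile $\nu$, and set $C_0:=1+12c\kappa$. Equation~\eqref{eq:shape} defines a probability measure on $[0,C_0+1]$ with density at most one. There are sets $\mathcal T$ of diagrams with $\sum_{\lambda\in\mathcal T}q_\lambda\to1$ such that, uniformly over $\lambda\in\mathcal T$,
\[
\lambda_1\le C_0d,\qquad q_\lambda\ge e^{-d^{3/2}},\qquad
\log d_\lambda=d^2\bigl(R(c,\nu)+o(1)\bigr).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

A tuple $\bl$ is typical if each entry is typical. Let $P_{\mathcal T}$ project onto the typical blocks of $\K$, and write $\bar R:=\sum_kR(c,\nu_k)$. The support bound gives
\begin{equation}\label{eq:crude}
R(c,\nu)\le\tfrac12\log(2+12c\kappa)+\tfrac34 .
\end{equation}

\begin{lem}[Many copies per parameter]\label{lem:largec}
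If $\Sigma(\nu)>-\infty$, then
\begin{equation}\label{eq:excess}
R(c,\nu)\ge\frac12\log c+\frac12\Sigma(\nu)+\frac34+\int_0^{1/2}\log\Bigl(1+\frac uc\Bigr)\dd u,
\end{equation}
and $R(c,\nu)-\frac12\log c\to\frac12\Sigma(\nu)+\frac34$ as $c\to\infty$.
\end{lem}
\begin{proof}
Write $\Delta(x):=\prod_{i<j}(x_i-x_j)$. Since $R$ depends only on the profile, we may choose the spectrum. Take independent samples from $\nu$, sorted and rescaled to have mean one. By the strong law for $U$-statistics, almost every choice is admissible and has $d^{-2}\log\Delta(x)\to\frac12\Sigma(\nu)$.

With $l_i:=\lambda_i+d-i$, the Frobenius and Weyl formulas give
\[
q_\lambda=\frac{n!\,\Delta(l)}{\prod_il_i!}\cdot\frac{\det[(x_i/d)^{l_j}]}{\Delta(x/d)} .
\]
A multinomial probability is at most one. Hence each of the $d!$ terms of the determinant has modulus at most $\prod_il_i!/(n+\binom d2)!$, and
\[
\Delta(l/d)\ge\frac{q_\lambda}{d!}\,\Delta(x)\prod_{j=1}^{\binom d2}\frac{n+j}{d^2}.
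\]
The Weyl dimension formula reads $\log d_\lambda=\log\Delta(l/d)+(\frac34+o(1))d^2$. Taking $\lambda$ typical proves~\eqref{eq:excess}.

Let $\mu'_c$ be the image of $\mu_{c,\nu}$ under $t\mapsto t/c$. For $c\ge1$ these measures live on one compact interval. Setting $w=u/c$ in~\eqref{eq:shape} gives
\[
\mathcal G_{\mu'_c}\bigl(u^{-1}+\psi_\nu(u)/c\bigr)=c\log\bigl(1+u\psi_\nu(u)/c\bigr).
\]
Compare power series in $u$. Each moment of $\mu'_c$ is a polynomial in $1/c$, and its constant term is the moment of $\nu$ because $u\psi_\nu(u)=\mathcal G_\nu(1/u)$. So $\mu'_c\to\nu$ weakly. Upper semicontinuity of $\Sigma$ gives $\limsup_c[\Sigma(\mu_{c,\nu})-\log c]\le\Sigma(\nu)$.
\end{proof}

The first three terms of~\eqref{eq:excess} are what the formula of~\cite{hmwy} gives per $d^2$ at $n=cd^2$, for spectra whose discrete energies converge to $\Sigma(\nu)$. The true rate is strictly larger at every finite $c$.

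\begin{rem}[Gap to the Holevo bound]
The Holevo information of the orbit is at most $nD(\rho\|\id/d)=d^2\bigl(c\int t\log t\,\nu(\dd t)+o(1)\bigr)$. This coefficient tends to zero as $\nu\to\delta_1$ with $\kappa$ fixed, but the rate does not. Indeed, expanding~\eqref{eq:shape} gives $\operatorname{Var}\mu_{c,\nu}=\frac1{12}+c+c^2\operatorname{Var}\nu$. The quantile function $y$ of $\mu_{c,\nu}$ satisfies $|y(s)-y(t)|\ge|s-t|$. Using $\log u\ge\frac12(1-u^{-2})$,
\[
2R(c,\nu)=\int_0^1\!\!\int_0^1\log\frac{|y(s)-y(t)|}{|s-t|}\,\dd s\,\dd t
\ge\frac{\operatorname{Var}\mu_{c,\nu}-\frac1{12}}{(C_0+1)^2}\ge\frac{c}{(C_0+1)^2}.
\]
\end{rem}

\section{Achievability}\label{sec:direct}

Every nonzero projector $Q$ on $\K$ defines a code.

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!100!black,title=Subspace Compression Scheme]
\textbf{Encoding:} Apply the Schur transform to each factor and discard the permutation registers. Measure $\{Q,\id-Q\}$. On the first outcome, store the resulting state in the range of $Q$. Otherwise store a fixed state of that range.

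\medskip
\textbf{Decoding:} Embed the memory into $\K$, measure the labels, append maximally mixed permutation registers, and invert the Schur transforms.
\end{tcolorbox}

If $\Tr Q\sigma_g\ge1-\varepsilon$, the gentle measurement lemma bounds the error by $2\sqrt\varepsilon$. The next lemma raises any constant weight to a weight near one.

\begin{lem}[Blowing up]\label{lem:blow}
There is a sequence $\varepsilon_d\to0$ with the following property. For every projector $Q$ on $\K$ there is a projector $Q^+$ such that
\[
\rank Q^+\le e^{O(d^{3/2}\log d)}\rank Q,\qquad
(1-\Tr Q^+\sigma_g)\,(\Tr Q\sigma_g)^2\le\varepsilon_d^2\quad\text{for all }g\in G.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\begin{thm}[Achievability]\label{thm:direct}
Fix admissible $\rho_1,\ldots,\rho_m$, $c>0$ and $\delta\in(0,1)$. Uniformly over nonempty $\Gamma\subset G$,
\begin{equation}\label{eq:direct}
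\sM_\delta(\Gamma)\le\sS(\Gamma)+o(d^2),\qquad \sS(\Gamma)\le d^2\bar R+o(d^2).
\end{equation}
If $\eta>0$ is fixed and $c\eta^2>\max_kR(c,\nu_k)$, then also
\begin{equation}\label{eq:volume_upper}
\sS(\Gamma)\le d^2\bar R+\log|\Gamma^\eta|+o(d^2).
\end{equation}
\end{thm}
\begin{proof}
For the first bound, apply Lemma~\ref{lem:blow} to a projector attaining $\sS(\Gamma)$ and use the code of $Q^+$. For the second, take $Q=P_{\mathcal T}$.

By Schur's lemma, $d_\bl\,\rho_{\bl,g'}\,\dd g'$ is a measurement on $\h_\bl$. Define
\[
T:=\bigoplus_{\bl\text{ typical}}d_\bl\int_{\Gamma^\eta}\rho_{\bl,g'}\,\dd g',\qquad
0\le T\le P_{\mathcal T},\qquad \Tr T=|\Gamma^\eta|\rank P_{\mathcal T}.
\]
Let $g\in\Gamma$. Then $\Tr(P_{\mathcal T}-T)\sigma_g$ is the probability of a typical label together with an outcome outside $\Gamma^\eta$. Such an outcome is at distance at least $\eta$ from $g$ in some factor $k$.

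In that factor, put $f:=F(g_k\rho_kg_k^\dagger,g'_k\rho_kg_k'^\dagger)$, so that $f^2\le e^{-\eta^2}$. Multiplicativity gives $f^n=\sum_\lambda q_\lambda F(\rho_{\lambda,g_k},\rho_{\lambda,g_k'})$. The joint density of a typical label and this outcome is therefore
\[
q_\lambda d_\lambda\Tr\bigl[\rho_{\lambda,g_k}\rho_{\lambda,g_k'}\bigr]
\le\frac{d_\lambda f^{2n}}{q_\lambda}
\le\exp\bigl[d^2\bigl(R(c,\nu_k)-c\eta^2+o(1)\bigr)\bigr].
\]
Summing over labels and factors shows that $\Tr T\sigma_g\to1$ uniformly. Let $Q$ be the spectral projector of $T$ on $[\frac12,1]$. Then $\id-Q\le2(\id-T)$ and $\rank Q\le2\Tr T$, which proves~\eqref{eq:volume_upper}.
\end{proof}

\section{Converse}\label{sec:converse}

Call a completely positive trace-nonincreasing map $\Psi$ on $\mathcal B(\K)$ \emph{$\zeta$-noisy} if $\Psi(\omega)\le e^{-\zeta d^2}\id$ for every state $\omega$. No covariance is assumed. The following estimate is proved in Section~\ref{sec:fidelity}.

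\begin{prop}[Local incompressibility]\label{prop:noisy}
Fix admissible $\rho_1,\ldots,\rho_m$ and $c,\zeta,\varepsilon>0$. For all large $d$ there is a random element $h\in G$ such that
\begin{enumerate}
\item[(i)] $\Pr[\dist(h,\id)\ge d^{-1/2}]\le\varepsilon$;
\item[(ii)] $\|\Ex\,\sigma_h-\sigma\|_1\le\varepsilon$;
\item[(iii)] $\Ex\,F(\Psi(\sigma_h),\sigma_h)\le\varepsilon$ for every $\zeta$-noisy map $\Psi$.
\end{enumerate}
\end{prop}

\begin{thm}[Converse]\label{thm:converse}
Fix admissible $\rho_1,\ldots,\rho_m$, $c>0$ and $\delta\in(0,1)$. Uniformly over nonempty measurable $\Gamma\subset G$,
\begin{equation}\label{eq:converse}
d^2\bar R+\log|\Gamma|-o(d^2)\le\sS(\Gamma)\le\sM_\delta\bigl(\Gamma^{1/\sqrt d}\bigr)+o(d^2).
\end{equation}
\end{thm}
\begin{proof}
Schur's lemma and Lemma~\ref{lem:typical} give, for every projector $Q$,
\begin{equation}\label{eq:haar}
\int_G\Tr[QP_{\mathcal T}\sigma_g]\,\dd g\le e^{-d^2(\bar R-o(1))}\rank Q .
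\end{equation}
If $Q$ attains $\sS(\Gamma)$, the integrand is nonnegative and is at least $\frac12-o(1)$ on $\Gamma$. This proves the first inequality.

For the second, fix $\zeta>0$ and take any code, with $\Phi:=\D\circ\E$. Let $Q$ project onto the eigenvalues of $\D(\id_M)$ above $e^{-\zeta d^2}$. Since $\Tr\D(\id_M)=\dim M$,
\begin{equation}\label{eq:rankQ}
\rank Q\le e^{\zeta d^2}\dim M .
\end{equation}
Every state satisfies $\Phi(\omega)\le\D(\id_M)$. With $Q^\perp:=\id-Q$, the map
\[
\Psi_g(\omega):=\pi(g)^\dagger Q^\perp\Phi\bigl(\pi(g)\omega\pi(g)^\dagger\bigr)Q^\perp\pi(g)
\]
is therefore $\zeta$-noisy for every $g$. Inserting $Q+Q^\perp$ between the two square roots in the fidelity gives
\[
F(\Phi(\sigma_{gh}),\sigma_{gh})\le\sqrt{\Tr Q\sigma_{gh}}+F(\Psi_g(\sigma_h),\sigma_h).
\]
Average over the element $h$ of Proposition~\ref{prop:noisy}. Parts (ii) and (iii) and concavity yield
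\begin{equation}\label{eq:extract}
\Ex\,F(\Phi(\sigma_{gh}),\sigma_{gh})\le\sqrt{\Tr Q\sigma_g+\varepsilon}+\varepsilon
\qquad\text{for all }g\in G.
\end{equation}

Suppose the code has error at most $\delta$ on $\Gamma^{1/\sqrt d}$. For $g\in\Gamma$, part (i) bounds the left side below by $(1-\varepsilon)(1-\delta)$. Choosing $\varepsilon$ small in terms of $\delta$ gives $\Tr Q\sigma_g\ge(1-\delta)^2/2$ on $\Gamma$. Lemma~\ref{lem:blow} and~\eqref{eq:rankQ} now imply
$\sS(\Gamma)\le\log\dim M+\zeta d^2+o(d^2)$.
Since $\zeta$ is arbitrary, the claim follows.
\end{proof}

A subspace code of weight near one also preserves a purification of $\sigma_g$. In the sense of~\eqref{eq:converse}, the freedom to forget the purification thus saves only $o(d^2)$ once the permutation registers have been discarded.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Theorems~\ref{thm:direct} and~\ref{thm:converse} with $\Gamma=G$ give~\eqref{eq:rate}. If only the Haar-average error is at most $\delta$, integrate~\eqref{eq:extract} over $g$. The product $gh$ is Haar distributed, so $\int\Tr Q\sigma_g\,\dd g\ge(1-\delta)^2/2$. Equations~\eqref{eq:haar} and~\eqref{eq:rankQ} give the same lower bound on the rate.
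\end{proof}

\section{Free mutual information and QMDL}\label{sec:free}

We use three results of Hiai, Miyamoto and Ueda~\cite[Lemma~2.4, Theorems~2.6 and~3.1]{hmu}. First, for any matrices $d\rho_k$ converging in moments to $X_k$, the orbital free entropy is
\begin{equation}\label{eq:orb}
\chi_{\rm orb}(\bX)=\inf_{\ell,\epsilon}V(\ell,\epsilon),\qquad
V(\ell,\epsilon):=\limsup_{d\to\infty}d^{-2}\log|\Gamma_d(\ell,\epsilon)| .
\end{equation}
Second, Voiculescu's microstates entropy satisfies
\begin{equation}\label{eq:hmu}
\chi(\bX)=\chi_{\rm orb}(\bX)+\sum_k\chi(X_k).
\end{equation}
Third, $\chi_{\rm orb}(\bX)=0$ if and only if the $X_k$ are freely independent.

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $\kappa\ge1$ bound all the norms $\|d\rho_k\|$. Replacing one letter at a time shows that a normalized mixed moment of degree at most $\ell$ changes by at most $2\ell\kappa^{\ell-1}\dist(g,g')$. Hence
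\begin{equation}\label{eq:thicken}
\Gamma_d(\ell,\epsilon)^\eta\subset\Gamma_d(\ell,2\epsilon),\qquad
\eta:=\frac{\epsilon}{2\ell\kappa^{\ell-1}} .
\end{equation}
Theorems~\ref{thm:direct} and~\ref{thm:converse} give
\[
\sM_\delta(\Gamma_d(\ell,\epsilon))-o(d^2)\le\sS(\Gamma_d(\ell,\epsilon))\le\sM_\delta(\Gamma_d(\ell,2\epsilon))+o(d^2).
\]
These inequalities also hold when $\Gamma_d(\ell,\epsilon)$ is empty. Thus, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:coding}
R(c;\bX)=\inf_{\ell,\epsilon}\,\limsup_{d\to\infty}d^{-2}\,\sS(\Gamma_d(\ell,\epsilon)).
\end{equation}
Equations~\eqref{eq:direct}, \eqref{eq:converse} and~\eqref{eq:orb} then give $\bar R+\chi_{\rm orb}(\bX)\le R(c;\bX)\le\bar R$.

Fix $\ell$ and $\epsilon$, and take $\eta$ from~\eqref{eq:thicken}. By~\eqref{eq:crude}, the hypothesis of~\eqref{eq:volume_upper} holds for all large $c$. For such $c$ we obtain $\mathcal I(c)\ge-V(\ell,2\epsilon)$. Letting $c\to\infty$ and then optimizing over $\ell,\epsilon$ proves~\eqref{eq:saving}, and with it the characterization of freeness.

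If $\chi(\bX)$ is finite, then so is each $\Sigma(\nu_k)$, by~\eqref{eq:hmu}. Lemma~\ref{lem:largec} gives
\[
R(c,\nu_k)=\tfrac12\log c+\tfrac12\chi(X_k)+\tfrac38-\tfrac14\log2\pi+o(1).
\]
Combining this with~\eqref{eq:saving} and~\eqref{eq:hmu} proves~\eqref{eq:expansion}.
\end{proof}

As an example, let $X_k=1+S_k/2$, where $(S_k)$ is a centered semicircular family with unit variances and invertible correlation matrix $C$. By the linear change of variables formula for $\chi$~\cite{voiculescu}, the limiting saving is $-\frac12\log\det C$.

\section{Fidelity bounds for noisy maps}\label{sec:fidelity}

This section proves Proposition~\ref{prop:noisy}. We introduce a positive operator $N$ that measures how far Kraus operators are from commuting with the Lie algebra generators. Stage~1 shows that generators joining well-separated eigenvalues control all traceless ones. Stage~2 shows that a noisy map has little weight where $N$ is small. Stage~3 bounds the fidelity under a small random rotation by that weight.

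\subsection{Technical preliminaries}

\emph{Truncation.}
Write $E(A)$ for the action on $\K$ of a Lie algebra element $A$, and $E_{ij}:=E(e_{ij})$ for the matrix units of one factor. We suppress the factor index $k$ on $x_i$ and $E_{ij}$.

For $\gamma>0$, let $r_k$ be the number of $x_i\ge\gamma$ in factor $k$, and put $H:=\prod_k\mathrm U(r_k)\subset G$. Let $P_0$ project onto the part $\K_0$ of the typical blocks where $\sum_{i>r_k}E_{ii}\le2\gamma n$ for every $k$. In the state $\sigma$, this sum is binomial with mean at most $\gamma n$. The projector $P_0$ commutes with $\sigma$ and $\pi(H)$, and $\sigma_0:=P_0\sigma$ has trace tending to one.

The $\mathrm U(r)$ summands of $\h_\lambda$ correspond to interlacing chains $\lambda^{(r)},\ldots,\lambda^{(d)}=\lambda$~\cite{fh}. A chain is determined by the at most $d^2$ nonnegative integers $\lambda^{(j)}_i-\lambda^{(j-1)}_i$. Their sum is the value of $\sum_{i>r}E_{ii}$ on the summand. So $\K_0$ has at most
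$e^{O(d)}\binom{d^2+\lfloor2\gamma n\rfloor}{d^2}^m$
irreducible $H$-summands.

In each factor, choose $a$ strictly between two positive points of the support of $\nu_k$. This is where the second admissibility condition enters. Fix $\gamma$ so small that, for large $d$,
\begin{equation}\label{eq:summands}
\K_0\text{ has at most }e^{\zeta d^2/3}\text{ irreducible }H\text{-summands},
\end{equation}
and that in each factor the sets
\[
I_-:=\{i:\gamma\le x_i\le a\},\qquad I_+:=\{i:x_i\ge a+3\gamma\}
\]
have $\Omega(d)$ elements. From now on, indices in a pair belong to one factor and are at most $r_k$. Sums over pairs include the sum over factors unless a factor is fixed. Constants may depend on $c,\zeta,\gamma$ and the sequences $\rho_k$, but not on $d$ or $\Psi$.

Put $\Psi_0(\cdot):=P_0\Psi(P_0\cdot P_0)P_0$ and $\sigma_{0,h}:=\pi(h)\sigma_0\pi(h)^\dagger$. Subadditivity of $F$ and~\eqref{eq:alberti} with $Y=\id$ give, for $h\in H$,
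\begin{equation}\label{eq:truncate}
F(\Psi(\sigma_h),\sigma_h)\le F(\Psi_0(\sigma_{0,h}),\sigma_{0,h})+2\sqrt{1-\Tr\sigma_0}.
\end{equation}
If $\Psi$ is $\zeta$-noisy, so is $\Psi_0$. We may therefore assume that $\Psi$ acts on $\mathcal B(\K_0)$ and replace $\sigma$ by $\sigma_0$.

\medskip
\emph{Generator bounds.}
On $\mathbb C^d\otimes\h_\lambda$, the operators $\sum_{i,j=1}^de_{ij}\otimes E_{ji}$ and $\sum_{i,j=1}^de_{ij}\otimes E_{ij}$ are Hermitian. Their eigenvalues lie among $\lambda_i-i+1$ and $\lambda_i+d-i$, respectively. This follows from the quadratic Casimir and the Pieri rules for the defining representation and its dual. Since $\lambda_1\le C_0d$, compression to $\K_0$ gives
\begin{equation}\label{eq:gen}
\bigl\|[E_{ij}]_{i,j}\bigr\|,\ \bigl\|[E_{ji}]_{i,j}\bigr\|=O(d),\qquad
\|E_{ij}\|=O(d),\qquad
\Bigl\|\sum_{i,j}E_{ij}E_{ji}\Bigr\|=O(d^3).
\end{equation}

\medskip
\emph{The commutation defect.}
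Regard $\mathcal B(\K_0)$ as a Hilbert space with the Hilbert--Schmidt norm $\|\cdot\|_2$. If $\Psi$ has Kraus operators $K_p$ and $W$ is an operator on this Hilbert space, set
\[
\xi_p:=K_p\sigma_0^{1/2},\qquad \av{W}_\Psi:=\sum_p\langle\xi_p,W\xi_p\rangle .
\]
This is a positive functional of norm at most one. We write $\av{W}_{\rm id}$ for the identity map.

Let $\sL(A)v:=E(A)v$ and $\sR(A)v:=vE(A)$, with $\sL_{ij},\sR_{ij}$ for matrix units. Let $x$ also denote the diagonal matrix of the retained $x_i$, and put $\tilde A:=x^{-1/2}Ax^{1/2}$. On each block, $\sigma^{1/2}$ is proportional to $\pi_\bl(\rho_1^{1/2},\ldots,\rho_m^{1/2})$. Hence
\begin{equation}\label{eq:modular}
E(A)\sigma_0^{1/2}=\sigma_0^{1/2}E(\tilde A),\qquad
\pi(h)\sigma_0^{1/2}=\sigma_0^{1/2}\pi(\tilde h)\quad(h\in H).
\end{equation}
Define $b(A):=\sL(A)-\sR(\tilde A)$. Then
\[
b(A)(K\sigma_0^{1/2})=[E(A),K]\sigma_0^{1/2},\qquad [b(A),b(B)]=b([A,B]).
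\]
For matrix units, $b_{ij}=\sL_{ij}-\theta_{ij}\sR_{ij}$ with $\theta_{ij}:=\sqrt{x_j/x_i}$. Right multiplication is a transposed copy of left multiplication, so the block matrices of $\sL_{ij}$ and $\sR_{ij}$ both obey~\eqref{eq:gen}. The factors $\theta_{ij}$ amount to conjugation by a diagonal matrix of bounded condition number. Thus
\begin{equation}\label{eq:bnorm}
\bigl\|[b_{ij}]_{i,j}\bigr\|,\ \bigl\|[b_{ji}]_{i,j}\bigr\|=O(d).
\end{equation}
Finally, set
\[
\mathcal P:=\{(i,j):|x_i-x_j|\ge\gamma\},\qquad
N:=d^{-3}\sum_{(i,j)\in\mathcal P}b_{ij}^\dagger b_{ij}.
\]
Note that $N\sigma_0^{1/2}=0$.

\subsection{Proof}

\emph{Stage 1: recovering the remaining generators.}
A generator joining nearby or equal eigenvalues is, up to a diagonal term, an average of $\Omega(d)$ commutators of generators from $\mathcal P$. The averaging compensates for the factor $d$ in~\eqref{eq:bnorm}.

\begin{lem}[Commutator closure]\label{lem:closure}
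For each factor there is an operator $b_+$ such that, for all $v\in\mathcal B(\K_0)$,
\[
\sum_{i,j}\|(b_{ij}-\delta_{ij}b_+)v\|_2^2\le O(d^3)\,\langle v,Nv\rangle .
\]
\end{lem}
\begin{proof}
Let $J_+:=\{i:x_i\le a+2\gamma\}$ and $J_-:=\{i:x_i\ge a+\gamma\}$. Then $J_\pm\times I_\pm\subset\mathcal P$, and every pair lies in $\mathcal P$, $J_+^2$ or $J_-^2$. Put $b_\pm:=|I_\pm|^{-1}\sum_{l\in I_\pm}b_{ll}$. For $i,j\in J_\pm$,
\[
b_{ij}-\delta_{ij}b_\pm=\frac1{|I_\pm|}\sum_{l\in I_\pm}(b_{il}b_{lj}-b_{lj}b_{il}).
\]
The two bounds in~\eqref{eq:bnorm} give, for fixed $j$ and fixed $i$ respectively,
\[
\sum_i\Bigl\|\sum_lb_{il}b_{lj}v\Bigr\|_2^2\le O(d^2)\sum_l\|b_{lj}v\|_2^2,\qquad
\sum_j\Bigl\|\sum_lb_{lj}b_{il}v\Bigr\|_2^2\le O(d^2)\sum_l\|b_{il}v\|_2^2 .
\]
Since $|I_\pm|=\Omega(d)$, summing over the remaining index yields
\begin{equation}\label{eq:Jblocks}
\sum_{i,j\in J_\pm}\|(b_{ij}-\delta_{ij}b_\pm)v\|_2^2\le O(d^3)\langle v,Nv\rangle .
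\end{equation}
The difference $b_--b_+$ is the average of $b_{ii}-b_+$ over $I_-\subset J_+$. By convexity and~\eqref{eq:Jblocks}, $d\,\|(b_--b_+)v\|_2^2\le O(d^3)\langle v,Nv\rangle$. We may therefore replace $b_-$ by $b_+$ in~\eqref{eq:Jblocks}. Adding the pairs in $\mathcal P$ finishes the proof.
\end{proof}

\emph{Stage 2: noisy maps have a large defect.}
The source is a mixture of rotated highest-weight vectors, or generalized coherent states~\cite{perelomov}. An operator with small defect sends these vectors close to subspaces of small dimension. A noisy map cannot do so.

\begin{lem}[Weight at small defect]\label{lem:defect}
There is a constant $C_1$ such that, for large $d$, every $\tau>0$ and every $\zeta$-noisy $\Psi$,
\[
\av{e^{-\tau N}}_\Psi^{1/2}\le e^{-\zeta d^2/6}+\sqrt{C_1/\tau}.
\]
\end{lem}
\begin{proof}
Let $D:=\sum_{i<j}E_{ji}E_{ij}$, and let $w_*$ be half the sum of the positive roots of $H$. Consider a vector of weight $w$ in an $H$-irrep with highest weight $w_0$. The Casimir identity gives
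\[
2D=(w_0,w_0+2w_*)-(w,w+2w_*)\ge2(w_*,w_0-w)
\]
on this vector, because $(w,w)\le(w_0,w_0)$. The number $(w_*,w_0-w)$ is its depth, the sum of the simple-root coefficients of $w_0-w$.

Choose $\beta>0$ with $(1+2m)\beta\le\zeta/3$, and let $\Pi$ be the spectral projector of $D$ on $[0,\beta^2d^3]$. Ordered products of lowering operators span each irrep, and there are at most $md$ positive roots of each height. For any $y>0$, the vectors of depth at most $\beta^2d^3$ in one irrep thus span a space of dimension at most
\[
e^{y\beta^2d^3}\prod_{l\ge1}(1-e^{-yl})^{-md}\le\exp\Bigl(y\beta^2d^3+\frac{2md}{y}\Bigr).
\]
Here we used $-\int_0^\infty\log(1-e^{-u})\,\dd u<2$. Taking $y=1/(\beta d)$ and using~\eqref{eq:summands} gives
\begin{equation}\label{eq:rankPi}
\rank\Pi\le e^{2\zeta d^2/3}.
\end{equation}

By Schur's lemma, $\id_{\K_0}=\int\phi\phi^\dagger\,\dd\phi$ for a finite measure on vectors $\phi=\pi(u)\phi_0$. Here $u\in H$, and $\phi_0$ is a highest-weight vector of one of the summands. For each $u$, take the QR decomposition $x^{1/2}u=zt$, with $z\in H$ and $t$ invertible and upper triangular. Put $\Pi_\phi:=\pi(z)\Pi\pi(z)^\dagger$.

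For $i<j$ and $A=ze_{ij}z^{-1}$ we have $\tilde A=u(t^{-1}e_{ij}t)u^{-1}$. The matrix in parentheses is strictly upper triangular, so $E(\tilde A)\phi=0$. Hence $(b(A)v)\phi=E(A)v\phi$ for every $v$. These matrices $A$ are traceless and orthonormal, so Bessel's inequality gives
\[
\beta^2d^3\,\|(\id-\Pi_\phi)v\phi\|^2\le\sum_{i<j}\|E(ze_{ij}z^{-1})v\phi\|^2
\le\sum_{i,j}\bigl\|\bigl((b_{ij}-\delta_{ij}b_+)v\bigr)\phi\bigr\|^2 .
\]
Define $0\le T\le\id$ by $\langle v,Tv\rangle:=\int\|\Pi_\phi v\phi\|^2\dd\phi$. Integrating the last display and applying Lemma~\ref{lem:closure} gives $\id-T\le C_1N$ for a constant $C_1$. On the other hand, noisiness and~\eqref{eq:rankPi} give
\[
\av{T}_\Psi=\int\Tr\bigl[\Pi_\phi\Psi(\sigma_0^{1/2}\phi\phi^\dagger\sigma_0^{1/2})\bigr]\dd\phi
\le e^{-\zeta d^2}\rank\Pi\;\Tr\sigma_0\le e^{-\zeta d^2/3}.
\]
Now split $e^{-\tau N/2}=e^{-\tau N/2}T+e^{-\tau N/2}(\id-T)$ and apply it to $\bigoplus_p\xi_p$. The first term has norm at most $\av{T}_\Psi^{1/2}$. For the second,
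\[
\|e^{-\tau N/2}(\id-T)\|^2\le\|e^{-\tau N/2}(\id-T)e^{-\tau N/2}\|\le C_1\|Ne^{-\tau N}\|\le C_1/\tau .\qedhere
\]
\end{proof}

\emph{Stage 3: a random rotation detects the defect.}
Let $\alpha$ range over the pairs $i<j$ in $\mathcal P$ together with a phase $\omega\in\{1,\mathrm i\}$. Define the Hermitian and anti-Hermitian matrices
\[
B_\alpha:=\omega e_{ij}+\bar\omega e_{ji},\qquad
A_\alpha:=\frac{x_j+x_i}{4(x_j-x_i)}\,(\omega e_{ij}-\bar\omega e_{ji}).
\]
The coefficients are bounded, and $\tilde A_\alpha+(\tilde A_\alpha)^\dagger=\frac14(\theta_{ij}+\theta_{ji})B_\alpha$. For real $s$, put
\[
Z_\alpha:=s\sL(B_\alpha)+\sR(\tilde A_\alpha),\qquad
\mathcal L_s(W):=d^{-3}\sum_\alpha\Bigl[Z_\alpha^\dagger WZ_\alpha+\tfrac12(Z_\alpha^\dagger)^2W+\tfrac12WZ_\alpha^2\Bigr].
\]
On summing over the two phases, all terms containing $\omega^2$ or $\bar\omega^2$ cancel. The coefficient of $s$ in $\mathcal L_s(\id)$ is therefore
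\[
2d^{-3}\sum_\alpha\sL(B_\alpha)\sR\bigl(\tilde A_\alpha+(\tilde A_\alpha)^\dagger\bigr)
=d^{-3}\sum_{(i,j)\in\mathcal P}\theta_{ij}(\sL_{ji}\sR_{ij}+\sL_{ij}\sR_{ji}),
\]
which is minus the cross term of $N$. It follows that
\begin{equation}\label{eq:L1}
\mathcal L_s(\id)=O_R+s(N_L+N_R-N)+s^2O_L,
\end{equation}
where $O_R:=\mathcal L_0(\id)$ and
\[
O_L:=\frac2{d^3}\sum_\alpha\sL(B_\alpha)^2,\qquad
N_L:=\frac1{d^3}\sum_{\mathcal P}\sL_{ji}\sL_{ij},\qquad
N_R:=\frac1{d^3}\sum_{\mathcal P}\theta_{ij}^2\sR_{ji}\sR_{ij}.
\]
The next two lemmas show that these operators commute asymptotically, and that $O_R$ and $N_R$ may be replaced by numbers.

\begin{lem}[Factorization]\label{lem:factor}
The operators $N,N_L,N_R,O_L,O_R$ have norm $O(1)$, and their pairwise commutators have norm $o(1)$. For fixed real $s,t,u$, in operator norm,
\[
e^{t\mathcal L_s}(e^{uN_L})=\exp\bigl(t\mathcal L_s(\id)+uN_L\bigr)+o(1).
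\]
\end{lem}
\begin{proof}
Let $Y_\alpha,Y'_\alpha$ be linear combinations, with bounded coefficients, of $\sL_{ij},\sL_{ji},\sR_{ij},\sR_{ji}$ for the pair in $\alpha$. Call $d^{-3}\sum_\alpha Y_\alpha Y'_\alpha$ a \emph{quadratic} operator. Each of the five operators is a sum of boundedly many quadratic ones. By~\eqref{eq:gen}, both $\sum Y_\alpha Y_\alpha^\dagger$ and $\sum Y_\alpha^\dagger Y_\alpha$ have norm $O(d^3)$. The inequality
\begin{equation}\label{eq:cs}
\Bigl\|\sum Y_\alpha W_\alpha\Bigr\|\le\Bigl\|\sum Y_\alpha Y_\alpha^\dagger\Bigr\|^{1/2}\Bigl\|\sum W_\alpha^\dagger W_\alpha\Bigr\|^{1/2}
\end{equation}
then shows that quadratic operators have norm $O(1)$, and that $\|\mathcal L_s(W)\|\le O(1)\|W\|$.

Call a sequence of operators $W$ \emph{slow} if $W$ and its commutators with all $\sL_{ij},\sR_{ij}$ have uniformly bounded norms. Quadratic operators are slow. Indeed, a generator fails to commute with only $O(d)$ of the products $Y_\alpha Y'_\alpha$, and each such commutator has norm $O(d^2)$. Sums, products and exponentials of slow operators are slow, the last because $\|[e^W,Y]\|\le e^{\|W\|}\|[W,Y]\|$.

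There are $O(d^2)$ indices $\alpha$. For slow $W$,~\eqref{eq:cs} therefore gives
\[
d^{-3}\Bigl\|\sum Y_\alpha[W,Y'_\alpha]\Bigr\|+d^{-3}\Bigl\|\sum[W,Y_\alpha]Y'_\alpha\Bigr\|
=d^{-3}\,O(d^{3/2})\,O(d)=O(d^{-1/2}).
\]
So slow operators commute asymptotically with quadratic ones, and $\mathcal L_s(W)=\mathcal L_s(\id)W+o(1)$. By induction, $\mathcal L_s^j(W)=\mathcal L_s(\id)^jW+o(1)$ for each $j$. Dominated convergence in the exponential series gives $e^{t\mathcal L_s}(W)=e^{t\mathcal L_s(\id)}W+o(1)$. Take $W=e^{uN_L}$. The two exponents are bounded and commute up to $o(1)$, so they may be added with error $o(1)$.
\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
Let $X$ be a fixed real linear combination of $O_R$ and $N_R$, and put $\bar X:=\av{X}_{\rm id}/\Tr\sigma_0$. Then $\av{(X-\bar X)^2}_\Psi=O(d^{-2})$, uniformly over all completely positive trace-nonincreasing $\Psi$. Moreover, $\bar O_R=0$.
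\end{lem}
\begin{proof}
By the cancellation of phases, $X$ is right multiplication by an operator $\hat X=d^{-3}\sum_{i\ne j}f_{ij}E_{ij}E_{ji}$ with bounded real $f_{ij}$. Since $\sum_pK_p^\dagger K_p\le\id$,
\[
\av{(X-\bar X)^2}_\Psi\le\Tr\sigma_0(\hat X-\bar X)^2=\min_{u\in\mathbb R}\Tr\sigma_0(\hat X-u)^2\le\operatorname{Var}_\sigma\hat X .
\]
We compute the variance one factor at a time in the state $\rho^{\otimes n}$, where $E_{ij}=\sum_{p=1}^ne_{ij}^{(p)}$. The one-site part of $d^3\hat X$ is a sum of $n$ independent terms of norm $O(d)$, so its variance is $O(nd^2)$.

The remaining part is the sum over $p\ne q$ of $\sum_{i\ne j}f_{ij}e_{ij}^{(p)}e_{ji}^{(q)}$. Each of these terms is a weighted swap, of norm $O(1)$. A product of two terms on different unordered pairs of sites has mean zero, because some site carries a single off-diagonal matrix unit. This part thus has second moment $O(n^2)$. Altogether $\operatorname{Var}_\sigma\hat X=O(d^4/d^6)$.

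Finally,~\eqref{eq:modular} and $E(A_\alpha)^\dagger=-E(A_\alpha)$ give
\[
d^3\av{O_R}_{\rm id}=\sum_\alpha\Bigl(\|E(A_\alpha)\sigma_0^{1/2}\|_2^2+\Tr\sigma_0E(A_\alpha)^2\Bigr)=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noisy}]
Take independent standard Brownian motions $w_\alpha(t)$. Starting from the identity, solve the linear Stratonovich equations
\[
\dd h_t=d^{-3/2}\sum_\alpha h_tA_\alpha\circ\dd w_\alpha,\qquad
\dd y_{s,t}=s\,d^{-3/2}\sum_\alpha B_\alpha y_{s,t}\circ\dd w_\alpha .
\]
Then $h_t\in H$, while $y_{s,t}$ lies in the complexification of $H$ and satisfies $(y_{s,t}^\dagger)^{-1}=y_{-s,t}$. For any $v$, the process $v_t:=\pi(y_{s,t})\,v\,\pi(\tilde h_t)$ solves $\dd v_t=d^{-3/2}\sum_\alpha Z_\alpha v_t\circ\dd w_\alpha$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\Ex\,\langle v_t,Wv_t\rangle=\langle v,e^{t\mathcal L_s}(W)v\rangle .
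\end{equation}
Fix a large constant $\tau$, to be chosen below, and set
\[
t:=\tau^2,\qquad s:=1/\tau,\qquad h:=h_t .
\]
All $o(1)$ terms refer to $d\to\infty$ at fixed $\tau$ and are uniform in $\Psi$.

\medskip
\emph{Part (i).}
We have $\Ex h=\exp\bigl(\frac t{2d^3}\sum_\alpha A_\alpha^2\bigr)$, and $\sum_\alpha A_\alpha^2$ is diagonal with entries $O(d)$. Hence
\[
\Ex\dist(h,\id)^2\le\sum_k\Ex\|(h_k-\id)\rho_k^{1/2}\|_2^2
=2\sum_k\operatorname{Re}\Tr\rho_k(\id-\Ex h_k)=O(d^{-2}),
\]
where $h_k$ is the component of $h$ in factor $k$. Markov's inequality proves (i).

\medskip
\emph{Part (ii).}
Let $K$ be a contraction and $v:=K\sigma_0^{1/2}$. Use~\eqref{eq:modular} and~\eqref{eq:ito} with $\mathcal L_0$ and $W=\id$. Lemmas~\ref{lem:factor} and~\ref{lem:conc} give
\[
\Ex\Tr[K^\dagger K\sigma_{0,h}]=\langle v,e^{tO_R}v\rangle+o(1)=\Tr[K^\dagger K\sigma_0]+o(1),
\]
uniformly in $K$. Thus $\|\Ex\sigma_{0,h}-\sigma_0\|_1\to0$. Since $\Tr\sigma_0\to1$, this proves (ii).

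\medskip
\emph{Part (iii).}
The operator $N_L$ is left multiplication by a Hermitian operator $\hat N$. Apply~\eqref{eq:alberti} with
\[
Y=e^{-\tau\hat N/2}\pi(y_{s,t}),\qquad (Y^\dagger)^{-1}=e^{\tau\hat N/2}\pi(y_{-s,t}).
\]
By~\eqref{eq:modular}, the squares of its two factors are
\[
\sum_p\bigl\|e^{-\tau\hat N/2}\pi(y_{s,t})\,\xi_p\,\pi(\tilde h)\bigr\|_2^2
\qquad\text{and}\qquad
\bigl\|e^{\tau\hat N/2}\pi(y_{-s,t})\,\sigma_0^{1/2}\pi(\tilde h)\bigr\|_2^2 .
\]
Cauchy--Schwarz and~\eqref{eq:ito} give
\begin{equation}\label{eq:product}
\bigl[\Ex F(\Psi(\sigma_{0,h}),\sigma_{0,h})\bigr]^2
\le\bigl\langle e^{t\mathcal L_s}(e^{-\tau N_L})\bigr\rangle_\Psi\,
\bigl\langle e^{t\mathcal L_{-s}}(e^{\tau N_L})\bigr\rangle_{\rm id}.
\end{equation}
Put $X_\pm:=\tau^2O_R\pm\tau N_R$. Since $ts=\tau$ and $ts^2=1$, the terms in $N_L$ cancel when we insert~\eqref{eq:L1} into Lemma~\ref{lem:factor}:
\begin{align*}
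e^{t\mathcal L_{\pm s}}(e^{\mp\tau N_L})&=\exp(X_\pm\mp\tau N+O_L)+o(1)\\
&=e^{X_\pm/2}\,e^{\mp\tau N/2}\,e^{O_L}\,e^{\mp\tau N/2}\,e^{X_\pm/2}+o(1).
\end{align*}
All the operators here are bounded uniformly in $d$, and the exponential is Lipschitz on bounded intervals. By Lemma~\ref{lem:conc}, we may replace the outer factors by the numbers $e^{\bar X_\pm/2}$ in either functional, with error $o(1)$.

Let $C_2$ bound $\|e^{O_L}\|$; it does not depend on $\tau$. Since $N\sigma_0^{1/2}=0$, the two factors in~\eqref{eq:product} are at most
\[
C_2\,e^{\bar X_+}\av{e^{-\tau N}}_\Psi+o(1)
\qquad\text{and}\qquad
C_2\,e^{\bar X_-}+o(1).
\]
Moreover, $\bar X_++\bar X_-=2\tau^2\bar O_R=0$. For $\zeta$-noisy $\Psi$, Lemma~\ref{lem:defect} now gives
\[
\bigl[\Ex F(\Psi(\sigma_{0,h}),\sigma_{0,h})\bigr]^2\le C_2^2\av{e^{-\tau N}}_\Psi+o(1)\le\frac{C_1C_2^2}{\tau}+o(1).
\]
Choose $\tau=4C_1C_2^2/\varepsilon^2$. Together with~\eqref{eq:truncate}, this proves (iii).
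\end{proof}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
\emph{First row and label probability.}
By the RSK correspondence, $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of $n$ independent letters with law $x/d$. For $l\ge d$, a union bound gives
\[
\Pr[\lambda_1\ge l]\le\binom nl\binom{l+d-1}{l}\Bigl(\frac\kappa d\Bigr)^l\le\Bigl(\frac{4e\kappa n}{ld}\Bigr)^l .
\]
This tends to zero at $l=\lceil C_0d\rceil$. There are $e^{O(d)}$ diagrams, so those with $q_\lambda<e^{-d^{3/2}}$ also have vanishing total probability.

\emph{Limit shape.}
Kerov's transition measure $\mathfrak m_\lambda$ is the probability measure with
\begin{equation}\label{eq:kerov}
\mathcal G_{\mathfrak m_\lambda}(z)=\frac1{z+d}\prod_{i=1}^d\frac{z-\lambda_i+i}{z-\lambda_i+i-1}.
\end{equation}
It has mean zero and support in $[-d,\lambda_1]$. For a partition $\mathbf j=(j_1,\ldots,j_s)$, let $p^\#_{\mathbf j}(\lambda)$ be $n(n-1)\cdots(n-|\mathbf j|+1)$ times the normalized character of $\mathcal M_\lambda$ at cycle type $\mathbf j$, completed by fixed points. Give $p^\#_{\mathbf j}$ the weight $|\mathbf j|+s$.

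We use the following facts from~\cite[\S\S4 and 10]{io}. These functions form a basis of an algebra filtered by weight. The product $p^\#_{\mathbf j}p^\#_{\mathbf j'}$ equals $p^\#_{\mathbf j\cup\mathbf j'}$ plus terms of lower weight. The free cumulant of order $j+1$ of $\mathfrak m_\lambda$ equals $p^\#_{(j)}$ plus terms of lower weight.

The Frobenius character formula gives
\[
\Ex\,p^\#_{\mathbf j}=n(n-1)\cdots(n-|\mathbf j|+1)\prod_{i=1}^s\Tr\rho^{j_i}
=d^{|\mathbf j|+s}\Bigl(\prod_{i=1}^sc^{j_i}\!\int t^{j_i}\nu(\dd t)+o(1)\Bigr).
\]
Compute first and second moments with these facts. The free cumulant of order $j+1$, divided by $d^{j+1}$, converges in $L^2$ to $c^j\int t^j\nu(\dd t)$. The transition measures rescaled by $1/d$ thus converge in probability to a measure $\mathfrak m$ on $[-1,C_0]$ with these cumulants. Equivalently,
\[
\mathcal G_{\mathfrak m}\bigl(w^{-1}+\psi_\nu(cw)-1\bigr)=w\qquad\text{for small }w>0 .
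\]
Let $l_i:=\lambda_i+d-i$ and $\hat\mu:=d^{-1}\sum_i\delta_{l_i/d}$. For $\lambda_1\le C_0d$ and real $z>C_0+2$, equation~\eqref{eq:kerov} gives
\[
zd\,\mathcal G_{\mathfrak m_\lambda}(dz-d)=\prod_i\frac{dz-l_i}{dz-l_i-1}=\exp\bigl(\mathcal G_{\hat\mu}(z)+O(1/d)\bigr).
\]
By compactness, $\hat\mu$ converges weakly in probability to a measure $\mu$ on $[0,C_0+1]$ with $\mathcal G_\mu(z)=\log(z\,\mathcal G_{\mathfrak m}(z-1))$. Substituting $z=w^{-1}+\psi_\nu(cw)$ gives~\eqref{eq:shape}. The density of $\mu$ is at most one because the $l_i$ are distinct integers.

\emph{Dimension.}
By the Weyl formula,
\[
\log d_\lambda=\sum_{i<j}\log\frac{l_i-l_j}d-\sum_{i<j}\log\frac{j-i}d .
\]
The second sum is $(-\frac34+o(1))d^2$. In the first, replace $\log u$ by $\log\max(u,\epsilon)$. Since $l_i-l_j\ge j-i$, this changes the sum by at most $d\sum_{1\le j\le\epsilon d}\log(\epsilon d/j)\le\epsilon d^2$. The truncated kernel is continuous. Letting $d\to\infty$ and then $\epsilon\to0$ shows that $d^{-2}\log d_\lambda\to\frac12\Sigma(\mu)+\frac34$ in probability. Define $\mathcal T$ by the first two conditions of the lemma and by a tolerance in this limit that tends to zero sufficiently slowly.
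\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blow}]
The $S_n^m$-submodules of the source space $(\mathbb C^d)^{\otimes mn}$ are the spaces $\bigoplus_\bl V_\bl\otimes\mathcal M_\bl$ with $V_\bl\subset\h_\bl$. The number of irreducible summands, which we call the length, is $\sum_\bl\dim V_\bl$. The weight of $\varrho_g$ on the submodule equals the weight of $\sigma_g$ on $\bigoplus_\bl V_\bl$.

Let $V_\bl$ be the projection of the range of $Q$ onto $\h_\bl$, and let $\mathcal W_0$ be the resulting submodule. Its length is at most $e^{O(d)}\rank Q$, and its weight is at least $\Tr Q\sigma_g$.

Let $\mathcal W_{l+1}\supset\mathcal W_l$ be the span of all $e_{ij}^{(p)}\mathcal W_l$, where $p$ ranges over the sites. Fix $i,j$ and a factor. The span over the sites of that factor is a quotient of $\operatorname{Ind}_{S_{n-1}}^{S_n}\operatorname{Res}_{S_{n-1}}^{S_n}\mathcal W_l$. By the branching rule, restriction and induction each multiply the length by at most $n$. Each step therefore multiplies it by at most $md^2n^2$. Take $l=\lceil d^{3/2}\rceil$ and let $Q^+$ correspond to $\mathcal W_l$. This gives the rank bound.

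Let $\Theta$ be a site-by-site product purification of $\varrho_g$. Let $\hat n$ be the sum over sites of the projectors orthogonal to the local purifying vectors. Its kernel is spanned by $\Theta$, and its other eigenvalues lie in $[1,mn]$. With $T_l$ the Chebyshev polynomial, set
\[
f(u):=T_l\Bigl(\frac{mn+1-2u}{mn-1}\Bigr)\Big/\,T_l\Bigl(\frac{mn+1}{mn-1}\Bigr).
\]
Then $f(0)=1$, and on $[1,mn]$ we have $|f|\le\varepsilon_d:=2e^{-2l/\sqrt{mn}}\to0$.

Let $P_j$ project onto $\mathcal W_j$ tensored with the purifying system. The operator $f(\hat n)$ is a sum of terms acting on at most $l$ sites, so $f(\hat n)P_0\Theta$ lies in the range of $P_l$. This vector is also within $\varepsilon_d$ of $\langle\Theta,P_0\Theta\rangle\Theta$. Hence $\langle\Theta,P_0\Theta\rangle\,\|(\id-P_l)\Theta\|\le\varepsilon_d$. Squaring proves the claim.
\end{proof}

\end{document}
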